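# Time Inconsistency in Learning with Finite Memories

Claude

*Autonomous unpublished manuscript*

**Abstract:** A decision maker with a finite memory faces a repeated decision problem with finitely many actions, outcomes and states of nature, in which no outcome rules out a state. For every such memory and generic payoffs, if learning is valuable then every optimal strategy of a sufficiently patient decision maker is time inconsistent. Some later self prefers to start over with a new strategy, by a margin that does not vanish with patience. If records can be withheld and erased, this holds for all payoffs. If in addition beliefs weight dates by the discount factor, then generically some self gains just by making her own memory state more persistent.

## I. Introduction

A society that learns through short memories relies on each generation to carry out a plan drawn up before it was born. Li and Majumdar (2005) ask whether later generations want to do so. They solve a bandit problem with one safe arm, two states of nature and one period of recall, and find that the optimal strategy is time inconsistent whenever it responds to information. They leave open whether this survives in other decision problems and under other memory constraints. They also ask whether it is connected to their second finding, that it can pay to leave an outcome unrecorded.

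This paper answers both questions for a patient decision maker. We allow any finite number of actions and states of nature, and information may depend on the action. We assume that no outcome rules out a state. The memory is any finite set of states with any restrictions on which state may follow which. Recall of $k$ periods and finite automata are special cases. No description of optimal strategies is available at this level of generality, so our arguments do without one. We call a strategy time consistent if no later self, given her updated belief, prefers another continuation strategy, run either from her current memory state or from a clean slate.

Our main result is that, for every finite memory and generic payoffs, valuable learning by a patient decision maker is time inconsistent. The reason is that the average self of a patient decision maker expects the future to be no better than the present. She is therefore willing to continue only if she is almost indifferent between continuing and repeating her current action forever, and sees nothing better than either. We show that, generically, all selves can be in this position only when behavior is a noiseless function of the state of nature. With a finite memory, such behavior must be constant. A version of the first conclusion, that time consistency forces noiseless behavior, holds for infinite memories and arbitrary restrictions on strategies that leave the constant ones available.

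Memory manipulation strengthens the result in three ways. Suppose a generation may withhold its experience or erase the record. First, the exceptional payoffs disappear. An example shows that without manipulation they can exist. Second, when beliefs weight dates by the discount factor, the profitable deviation can generically be confined to a single memory state. A generation gains by sometimes repeating its own action and leaving the outcome unrecorded. Third, under the same beliefs, and with a unique best action in each state of nature, the limiting average gain from replanning is $L-O(L^{3/2})$, where $L$ is the loss relative to full information. Thus, when $L$ is small, later selves believe on average that they can remove almost all of it. We also show that, at any discount factor, withholding and undiscounted beliefs make valuable learning time consistent only if it ends in irreversible lock-in.

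Piccione and Rubinstein (1997) introduced the beliefs we use and showed by example that imperfect recall can cause time inconsistency. They also showed that optimal strategies are immune to one-time deviations, a property that Wilson (2014) uses to characterize optimal automata for two states of nature. Our deviations, like that of their absent-minded driver, are lasting. Hellman and Cover (1970) found the best long run performance of automata for two hypotheses, using states that are left only rarely. Kocer (2010) finds that a patient automaton with a safe arm never stops experimenting, and our Proposition 2.2 is a counterpart for general problems. Leung (2020) studies automata with many states of nature, and Geiger, Eloy and Wyart (2021) study the performance of $k$ period recall.

Several of our tools have antecedents. Jehiel and Steiner (2020) reweight a stochastic choice rule by discarding and redrawing signals. Their "second-thought-free" condition is the first order version of the indifference described above. We use the same reweighting, but need its global effect and must also treat memories in which it is infeasible. Our steady state accounting resembles the improvement principle of Banerjee and Fudenberg (2004) and the constant payoff property of Sorin, Venel and Vigeral (2010). The algebraic treatment of the discount factor follows Bewley and Kohlberg (1976).

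Section 1 gives the model, and section 2 the properties of optimal strategies that we need. Section 3 contains the main result. Section 4 treats manipulation, and section 5 lists what remains open. Proofs are in the appendix.

## 1. A Learning Problem with Finite Memories

Time is $t=0,1,\ldots$. A state of nature $\theta\in\Theta$ is drawn once from a prior $\eta$ with full support. In each period the decision maker takes an action $a\in A$, earns expected payoff $u(a,\theta)$, and observes only an outcome $y\in Y$, drawn from $\mu(\cdot|a,\theta)$. The three sets are finite, and $|A|\ge2$. For each $a$, the support of $\mu(\cdot|a,\theta)$ does not depend on $\theta$. Payoffs are discounted by $\delta\in(0,1)$ and normalized by $1-\delta$. We write $u(a,p)$ for the expected payoff of $a$ under a belief $p$.

A *memory* consists of a finite set $M$, an initial state $\emptyset\in M$, and nonempty sets $N(m,a,y)\subseteq M$ of permitted next states. A *strategy* $\sigma$ consists of an action rule $\beta(a|m)$ and a transition rule $\gamma(\cdot|m,a,y)$ supported on $N(m,a,y)$. Under truthful $k$ period recall, $m$ lists the last $k$ actions and outcomes and each $N(m,a,y)$ is a singleton. For an automaton, $N(m,a,y)=M$.

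A memory *allows withholding* if $m\in N(m,a,y)$ always, and *allows erasing* if $\emptyset\in N(m,a,y)$ always. It is *manipulable* if it allows both. Automata are manipulable, and so is $k$ period recall once these two options are added.

A strategy induces a transition matrix $P_\theta$ on $M$. For $z\in(0,1)$, define

$$G^z_\theta=(1-z)\sum_{t\ge0}z^tP_\theta^t,\qquad \pi^z_\theta(m)=G^z_\theta(\emptyset,m),\qquad x^z_\theta(a)=\sum_m\pi^z_\theta(m)\beta(a|m).$$

For $z=1$ take limits, which gives long run frequencies.

A *choice rule* is a map $x$ from $\Theta$ to distributions on $A$. It is *deterministic* if each $x_\theta$ is a point mass. The constant rule that always selects $a$ is $e_a$. The continuation choice rule from memory state $m$ is

$$X_\theta(m)=\sum_{m'}G^\delta_\theta(m,m')\beta(\cdot|m').$$

Put $w(a,\theta)=\eta(\theta)u(a,\theta)$ and $\langle w,x\rangle=\sum_{a,\theta}w(a,\theta)x_\theta(a)$. A strategy is *optimal* if it maximizes $\langle w,x^\delta\rangle$. Let $v_\delta(p)$ be the optimal value when the prior is $p$, and let $v(\delta)=v_\delta(\eta)$.

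For a function $f$ on $\Theta$, we write $fw$ for the matrix with entries $f(\theta)w(b,\theta)$. We use this with $x(a)$ and $\pi(m)$, regarded as functions of $\theta$.

A statement holds for *generic payoffs* if, with $\mu$, $\eta$ and the memory held fixed, it holds for all $u$ outside a closed Lebesgue null subset of $\mathbb R^{A\times\Theta}$.

## 2. Optimal Learning Strategies

Let $K_\delta$ be the convex hull of the rules $x^\delta$ of all strategies, and let $H_\delta(w)=\max_{x\in K_\delta}\langle w,x\rangle$.

LEMMA 2.1. *(i) As $\delta\to1$, $K_\delta$ converges to a compact convex semialgebraic set $K$, and $H_\delta$ converges locally uniformly to its support function $H$. The long run rule $x^1$ of every strategy lies in $K$.*

*(ii) For $\delta$ near 1, $v$ is continuously differentiable, and $(1-\delta)v'(\delta)\to0$.*

*(iii) There is a constant $C$ such that $\pi^z_\theta(m)\le C\pi^z_{\theta'}(m)$ for all strategies and all $z,m,\theta,\theta'$. Hence $x_\theta(a)\le Cx_{\theta'}(a)$ on $K$, and every deterministic rule in $K$ is constant.*

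We say that *learning is valuable* if $H(w)>\max_a u(a,\eta)$. This means that, in the limit of patience, the given memory does better than every constant action.

One way to learn is to run a test and then abide by its verdict. To measure how far a strategy is from doing this, let

$$Q=\sum_{\theta,m,a}\eta(\theta)\,\pi^\delta_\theta(m)\,\beta(a|m)\,\bigl(1-X_\theta(m)(a)\bigr).$$

This is the probability that the actions at dates $s$ and $s+t$ differ, when $s$ and $t$ are drawn independently according to the discount weights.

PROPOSITION 2.2. *Suppose the memory is manipulable. For generic payoffs, if learning is valuable then there are $c>0$ and $\bar\delta<1$ such that $Q\ge c$ for every $\delta>\bar\delta$ and every optimal strategy.*

A memory state that holds a final verdict could instead reopen the question occasionally, at a rate that depends on a fresh outcome. With many states of nature this need not yield a first order gain. The proof shows that if reopening were useless on an open set of payoffs, its effect would vanish to every order. That forces ties between actions.

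## 3. Time Inconsistency

A self in memory state $m$ knows the strategy but not the date. She gives date $t$ a weight proportional to $\rho^t$, where $\rho\in[\delta,1]$. The probability of her memory state, her belief and her continuation value are

$$\Pr(m)=\sum_\theta\eta(\theta)\pi^\rho_\theta(m),\qquad p_m(\theta)=\frac{\eta(\theta)\pi^\rho_\theta(m)}{\Pr(m)},\qquad W_m=\frac{\langle\pi^\rho(m)w,X(m)\rangle}{\Pr(m)}.$$

The case $\rho=\delta$ corresponds to Wilson (2014), where discounting is a risk of termination. The case $\rho=1$ corresponds to Li and Majumdar (2005).

A strategy is *time consistent* if, at every $m$ with $\Pr(m)>0$, no strategy yields more than $W_m$ under the belief $p_m$. The alternative may be run from $m$, as in Piccione and Rubinstein (1997), or from $\emptyset$ with $p_m$ as the new prior, as in Li and Majumdar (2005). For automata the two coincide, since states can be relabeled. We measure inconsistency by the average gain from starting over,

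$$T=\sum_m\Pr(m)\max\{v_\delta(p_m)-W_m,\,0\}.$$

Like Piccione and Rubinstein, we compare entire continuation strategies. Li and Majumdar compare only the current choice. We return to their test in Proposition 4.2.

PROPOSITION 3.1. *Fix any finite memory. For generic payoffs, if learning is valuable then there are $c>0$ and $\bar\delta<1$ such that $T\ge c$ for every $\delta>\bar\delta$, every $\rho\in[\delta,1]$ and every optimal strategy. With two actions and two states of nature, this holds for every payoff matrix at all but finitely many priors.*

The last sentence covers the bandit of Li and Majumdar with any length of recall and any finite form of manipulation.

The proof has two steps. The first removes time from the problem. Define

$$\Phi(w,x)=\sum_aH(x(a)w)-\langle w,x\rangle .$$

This is the gain from choosing a new rule in $K$ after observing one action drawn from $x$.

LEMMA 3.2. *(i) If $\rho=\delta$, the strategy is optimal, and $v$ is differentiable at $\delta$, then*

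$$\sum_m\Pr(m)W_m=v(\delta)+\delta(1-\delta)v'(\delta).\tag{1}$$

*(ii) Let $\delta_j\to1$ and $\rho_j\in[\delta_j,1]$. Let $\sigma_j$ be optimal at $\delta_j$, with average gain $T_j$ and with $x^{\rho_j}(\sigma_j)\to x$. Then $x\in K$ and $\liminf T_j\ge\Phi(w,x)$.*

In (1), $v(\delta)$ is also the average current payoff of the selves. The improvement they expect from continuing is thus the last term, which vanishes by Lemma 2.1.

For the second step, write $\Phi$ in two ways:

$$\Phi(w,x)=\sum_a\bigl[H(x(a)w)-\langle x(a)w,x\rangle\bigr]=\sum_a\bigl[H(x(a)w)-\langle x(a)w,e_a\rangle\bigr].\tag{2}$$

Every bracket is nonnegative for $x\in K$. So $\Phi=0$ requires that the selves who play $a$ regard both $x$ and $e_a$ as optimal.

LEMMA 3.3. *Let $K$ be any compact convex set of choice rules containing every $e_a$, and define $H$ and $\Phi$ from it. For almost every $w$, if $x\in K$ and $\Phi(w,x)=0$, then $x$ is deterministic and is the unique maximizer of $\langle w,\cdot\rangle$ on $K$.*

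Counting equations does not prove this. The optimal rule moves with $w$, and the indifference between $x$ and $e_a$ can hold identically, as a first order condition. The proof uses instead the set of all payoff matrices for which $x$ is optimal.

Neither (1) nor Lemma 3.3 needs a finite memory, and this gives a result for general constraints.

PROPOSITION 3.4. *Let $M$ be countable and drop the assumption on the supports of $\mu$. Restrict every self to an arbitrary fixed set of strategies that includes the constant actions, and let $\rho=\delta$. The following holds for almost every $u$. If a time consistent optimal strategy exists for every $\delta$ near 1, then along some sequence $\delta_j\to1$ the choice rules of optimal strategies converge to a deterministic rule.*

With two states of nature, the limiting behavior either separates them without error or does not depend on them at all.

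Two examples show that the qualifications in Proposition 3.1 are needed. In both there are two equally likely states of nature, and a guess pays 1 if correct and 0 otherwise.

*Patience is needed.* Suppose guesses reveal nothing, while a third action pays $0.6$ and yields a signal that is correct with probability $0.9$. Let $\delta<3/4$. At belief $0.9$ the third action is worth at most $0.6(1-\delta)+\delta<0.9$. An unconstrained decision maker therefore takes one signal and follows it forever. One period of recall implements this with the same beliefs, so it is time consistent. The same holds for nearby payoffs.

*Genericity is needed.* Suppose the only actions are the guesses, and a signal of accuracy $q\in(\frac12,1)$ arrives each period regardless of the guess. The memory holds only the last signal. Following that signal is optimal, and learning is valuable. A later self has belief $q$ and continuation value $q$. Under any strategy each of her guesses depends on at most one fresh signal, and so is correct with probability at most $q^2+q(1-q)=q$. The strategy is time consistent for all $\delta$ and $\rho$.

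## 4. Memory Manipulation

The deviations behind Proposition 3.1 may redesign the whole strategy. With manipulation a much smaller deviation suffices.

Fix $r>0$. The *entrenchment* of $(m,a)$ changes the strategy at $m$ alone. On each visit to $m$, with probability $r/(1+r)$, the decision maker plays $a$ and withholds the outcome. Otherwise she acts as before. Let $W_{m,a}$ be the value of this strategy to the self at $m$, run from $m$. Let $D_{m,a}$ be the ex ante loss it causes. For an optimal strategy, $\rho=\delta$ and $\delta$ near 1, we show that the average gain from entrenchment is

$$J\equiv\sum_{m,a}\Pr(m)\beta(a|m)(W_{m,a}-W_m)=\frac1r\sum_{m,a}\beta(a|m)D_{m,a}-\delta(1-\delta)v'(\delta).\tag{3}$$

Apart from a vanishing term, the gain that generations perceive is proportional to the ex ante harm they do.

PROPOSITION 4.1. *Suppose the memory is manipulable, let $\rho=\delta$, and fix $r>0$. For generic payoffs, if learning is valuable then there are $c>0$ and $\bar\delta<1$ such that $J\ge c$ for every $\delta>\bar\delta$ and every optimal strategy.*

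This links the two findings of Li and Majumdar. Leaving outcomes unrecorded, which raises ex ante welfare in their model, is also a means by which a later generation can profitably depart from the plan.

Next, let $L=\sum_\theta\eta(\theta)\max_au(a,\theta)-H(w)$ be the limiting loss relative to full information. Let $g(\theta)$ be the payoff gap between the best and second best actions in state $\theta$, and put $d=\min_\theta\eta(\theta)g(\theta)$. Note that $d$ does not depend on the memory or on $\mu$.

PROPOSITION 4.2. *Suppose the memory is manipulable and learning is valuable. The following hold for all payoffs.*

*(i) There are $c>0$ and $\bar\delta<1$ such that $T\ge c$ for every $\delta>\bar\delta$, every $\rho\in[\delta,1]$ and every optimal strategy.*

*(ii) Suppose there are two actions, $\rho=\delta$, and $\delta$ is near 1. For each action $a$, every optimal strategy plays $a$ with positive probability at some reached state $m$ where $v_\delta(p_m)>u(a,p_m)$.*

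*(iii) Suppose $d>0$ and $\rho=\delta$. Along optimal strategies as $\delta\to1$,*

$$L-\frac{2}{\sqrt d}L^{3/2}\le\liminf T\le\limsup T\le L.$$

*The exponent $3/2$ cannot be increased.*

By (i), adding withholding and erasing to the second example of section 3 destroys time consistency for a patient decision maker. Part (ii) is the test used by Li and Majumdar. When $a$ is a safe arm, it says that the strategy calls for stopping at a belief from which a new decision maker would strictly prefer to experiment.

Our last result needs neither patience nor ex ante optimality. By the support assumption, the recurrent classes of $P_\theta$ do not depend on $\theta$.

PROPOSITION 4.3. *Suppose the memory allows withholding. Let $\rho=1$, let $\delta$ and the payoffs be arbitrary, and take any time consistent strategy. If $m$ lies in a reachable recurrent class and $b$ is played anywhere in that class, then $v_\delta(p_m)=W_m=u(b,p_m)$. Consequently, if $v(\delta)>\max_bu(b,\eta)$, then in every state of nature each action has a positive probability of being abandoned forever.*

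Thus the memory states within a recurrent class never disagree about the actions used there. If learning is worthwhile, time consistency requires a permanent commitment to one of several classes, at the risk of excluding the best action for good.

## 5. Open Questions

Our proofs give no explicit bound on the patience required, and it would be useful to know how it grows with the memory. For memories that are not manipulable, Proposition 3.1 relies on the option of starting from a clean slate. We have not shown that replanning from the current state suffices under truthful $k$ period recall. Nor have we determined whether exceptional priors actually occur in the bandit of Li and Majumdar for $k\ge2$. Finally, Proposition 4.1 suggests asking how much can be learned by strategies that no generation wishes to entrench. The answer would give the welfare cost of the lack of commitment.

## Appendix

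We use standard facts about semialgebraic sets (Bochnak, Coste and Roy, 1998). Sets defined from them by quantifiers are semialgebraic. A semialgebraic set with empty interior has null closure. A semialgebraic function is smooth on an open dense set, and in one variable it is piecewise smooth and has one-sided limits, possibly infinite.

For $B\subseteq\Theta$, put $w(a,B)=\sum_{\theta\in B}w(a,\theta)$. Call $w$ *regular* if $H$ is differentiable at $w$, and $w(a,B)\ne w(b,B)$ for all nonempty $B$ and all $a\ne b$. Almost every $w$ is regular, and then $\nabla H(w)$ is the unique maximizer of $\langle w,\cdot\rangle$ on $K$. For regular $w$ and nonempty $B$, a distribution $\xi$ on $A$ must be a point mass if

$$\xi(a)\Bigl(w(a,B)-\sum_b\xi(b)w(b,B)\Bigr)=0\quad\text{for all }a.\tag{4}$$

### A.1. Proof of Lemma 2.1

PROOF. (i) The rule $x^\delta$ is rational in $\delta$ and in the strategy, which ranges over a polytope. So $H_\delta(w)$ is semialgebraic in $(\delta,w)$. It is bounded in $\delta$, and therefore has a limit $H(w)$, which is semialgebraic in $w$. The $H_\delta$ are sublinear with a common Lipschitz constant. Hence convergence is locally uniform, $H$ is the support function of a compact convex set $K$, and $K_\delta\to K$ in the Hausdorff metric. For each strategy, $x^1=\lim x^\delta\in K$.

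(ii) The function $v$ is semialgebraic, so it is smooth near 1 and $(1-\delta)v'(\delta)$ has a limit. A nonzero limit would make $v$ unbounded.

(iii) For $z<1$, $\pi^z_\theta$ is the stationary distribution of the chain that follows $P_\theta$ with probability $z$ and otherwise moves to $\emptyset$. This chain is irreducible on the states reachable from $\emptyset$. Its entries vary with $\theta$ by at most a factor $R$, the largest likelihood ratio of one outcome. By the Markov chain tree theorem (Freidlin and Wentzell, 1984, chapter 6), the stationary probability of $m$ is proportional to the sum, over spanning trees directed to $m$, of the products of their transition probabilities. Thus $C=R^{2|M|}$ works. The remaining claims follow by taking sums and limits. *Q.E.D.*

### A.2. Proof of Proposition 2.2

PROOF. Choose numbers $\psi(b,y)\in(0,1)$ such that

$$\varphi(\theta)=\frac1{|A|}\sum_{b,y}\psi(b,y)\mu(y|b,\theta)$$

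takes the same value at two states of nature only if all their outcome distributions agree. This requires avoiding finitely many hyperplanes. Every rule in $K$ is then constant on each level set of $\varphi$.

For a function $f$ on $\Theta$, let $R_a^fx$ be the rule obtained by multiplying $x_\theta(a)$ by $\exp f(\theta)$ and renormalizing. Consider the property

$$R_a^{-\log(1+\epsilon\varphi)}x\in K\quad\text{for all }a\in A\text{ and }\epsilon\in[0,1].\tag{5}$$

*Step 1. If $w$ is regular and $Q\to0$ along a sequence of optimal strategies with $\delta\to1$, then $x=\nabla H(w)$ satisfies (5).*

By uniqueness of the maximizer, $x^\delta\to x$. Pass to a subsequence along which $\pi=\pi^\delta$, $\beta$ and $X$ converge. By Lemma 2.1(iii), whether $\lim\pi_\theta(m)>0$ does not depend on $\theta$. For such $m$, $Q\to0$ gives $X(m)\to e_b$ whenever $\lim\beta(b|m)>0$. These states are therefore partitioned into sets $M_b$, on which both $\beta(\cdot|m)$ and $X(m)$ tend to $e_b$.

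Fix $a$ and $\epsilon$, and put $\lambda=(1-\delta)/\delta$. Define a new strategy as follows. In each period, with probability $1/(1+2\lambda)$, follow the old one. Otherwise draw $b$ uniformly, play it and observe $y$. Then erase with probability $(1+\epsilon\psi(b,y))/2$ if $m\in M_a$, and with probability $1/2$ if $m\notin M_a$. If the record is not erased, withhold.

Fix $\theta$ and suppress it. Let $\Lambda$ be diagonal, with entries $1+\epsilon\varphi$ on $M_a$ and 1 elsewhere. Let $\iota$ be the unit row vector at $\emptyset$, and $\mathbf 1$ the column of ones. The new transition matrix $\tilde P$ satisfies

$$(1+2\lambda)(\tilde P-I)=P-I+\lambda\Lambda(\mathbf 1\iota-I).$$

Let $\nu=\lambda\iota(\lambda\Lambda+I-P)^{-1}$, which is nonnegative. Then $\nu\Lambda\mathbf 1=1$, and so $\nu\tilde P=\nu$. Since $\emptyset$ can be reached from every state, the stationary distribution is unique. The long run rule of the new strategy is therefore $\nu\beta/\nu\mathbf 1+O(\lambda)$, where $\nu\beta=\sum_m\nu(m)\beta(\cdot|m)$ and $\nu\mathbf 1\ge\frac12$.

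Because $G^\delta=\lambda(\lambda I+I-P)^{-1}$, we have $\nu=\pi-\nu(\Lambda-I)G^\delta$. Hence $\nu\le\pi$, and

$$\nu\beta=x^\delta-\epsilon\varphi\sum_{m\in M_a}\nu(m)X(m).$$

On $M_a$ we have $X(m)\to e_a$. Also $(\nu\beta)(a)-\nu(M_a)\to0$, since $\nu\le\pi$. Thus $(\nu\beta)(a)\to x(a)/(1+\epsilon\varphi)$, and $(\nu\beta)(b)\to x(b)$ for $b\neq a$. Long run rules lie in the closed set $K$, which proves (5).

*Step 2. The set of regular $w$ whose maximizer satisfies (5) and is not deterministic has empty interior.*

Suppose it contains an open set $U$. Shrink $U$ so that $H$ is smooth and its Hessian $\nabla^2H$ has constant rank. By the constant rank theorem we may further assume that $\mathcal X=\nabla H(U)$ is an embedded manifold. Its tangent space at $\nabla H(w)$ is the range of $\nabla^2H(w)$. The fiber of $\nabla H$ through $w$ has tangent space $\ker\nabla^2H(w)$. Every point of $\mathcal X$ satisfies (5).

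Let $S_a(x)_\theta=x_\theta(a)(e_a-x_\theta)$. Then $s\mapsto R_a^{sf}x$ is the flow of the vector field $fS_a$. Also $R_a^fR_a^{f'}=R_a^{f+f'}$ and $\sum_aS_a=0$. We prove by induction on $j\ge1$ that

$$\langle w,\varphi^jS_a(\nabla H(w))\rangle=0\quad\text{for all }w\in U\text{ and all }a.\tag{6}$$

Assume (6) for the exponents $1\le i<j$, which is no assumption if $j=1$. Fix $w\in U$ and let $x=\nabla H(w)$. For each such $i$, the linear functional $\langle\cdot,\varphi^iS_a(x)\rangle$ vanishes on the fiber through $w$, and hence on $\ker\nabla^2H(w)$. The Hessian is symmetric, so $\varphi^iS_a(x)$ lies in its range. As $w$ was arbitrary, the fields $\varphi^iS_a$ are tangent to $\mathcal X$, and their flows stay in $\mathcal X$ for short times.

Let $f_\epsilon$ be the Taylor polynomial in $\epsilon$, of degree $j-1$, of $\log(1+\epsilon\varphi)$. Composing these flows gives $R_a^{f_\epsilon}x\in\mathcal X$ for small $\epsilon>0$. Applying (5) at that point shows that $K$ contains

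$$R_a^{f_\epsilon-\log(1+\epsilon\varphi)}x=x+\frac{(-\epsilon)^j}{j}\varphi^jS_a(x)+O(\epsilon^{j+1}).$$

Since $x$ is optimal, $(-1)^j\langle w,\varphi^jS_a(x)\rangle\le0$ for every $a$. These numbers sum to zero, so all of them vanish. This proves (6).

Let $B$ be a level set of $\varphi$, and let $\xi$ be the value of $x$ on $B$. Since $\varphi>0$, the indicator of $B$ is a polynomial in $\varphi$ without constant term. So (6) implies (4), and $\xi$ is a point mass. Thus $x$ is deterministic, a contradiction.

The set in Step 2 and the set of irregular $w$ are semialgebraic with empty interior, so their union has null closure. Outside that closure, if the proposition failed, the maximizer would satisfy (5) and hence be deterministic. By Lemma 2.1(iii) it would be constant, and learning would not be valuable. *Q.E.D.*

### A.3. Proof of Lemma 3.2

PROOF. Let $\bar u_t$ be the ex ante expected payoff at date $t$, and let $f(z)=\langle w,x^z\rangle=(1-z)\sum_tz^t\bar u_t$. For $\delta<\rho<1$, the Markov property gives

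$$\sum_m\Pr(m)W_m=(1-\rho)(1-\delta)\sum_{s,t}\rho^s\delta^t\bar u_{s+t}=f(\rho)+\delta(1-\rho)\frac{f(\rho)-f(\delta)}{\rho-\delta}.$$

Taking limits, the sum equals $f(\delta)+\delta(1-\delta)f'(\delta)$ at $\rho=\delta$, and $\langle w,x^1\rangle$ at $\rho=1$. If the strategy is optimal at $\delta$, then $f\le v$ with equality at $\delta$. So $f'(\delta)=v'(\delta)$, which proves (i).

Let $\epsilon(\delta)=\sup_{\delta\le z<1}(1-z)|v'(z)|$, which tends to zero by Lemma 2.1. From $f(\rho)-f(\delta)\le v(\rho)-v(\delta)$ and the mean value theorem, for $\delta$ near 1 and all $\rho\in[\delta,1]$,

$$\sum_m\Pr(m)W_m\le\langle w,x^\rho\rangle+\epsilon(\delta).$$

On the other hand, $H_\delta$ is sublinear, so

$$\sum_m\Pr(m)v_\delta(p_m)=\sum_{m,a}H_\delta\bigl(\beta(a|m)\pi^\rho(m)w\bigr)\ge\sum_aH_\delta(x^\rho(a)w).\tag{7}$$

Subtracting and applying Lemma 2.1(i) proves (ii). *Q.E.D.*

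### A.4. Proof of Lemma 3.3

PROOF. If $\Phi(w,x)=0$, then (2) gives, for every $a$,

$$x\text{ maximizes }\langle x(a)w,\cdot\rangle\text{ on }K,\qquad\langle x(a)w,x-e_a\rangle=0.\tag{8}$$

Since $\sum_ax(a)w=w$, the rule $x$ also maximizes $\langle w,\cdot\rangle$. It therefore suffices to show that the following Borel set is null:

$$E=\{w\text{ regular}:\ \Phi(w,\nabla H(w))=0\text{ and }\nabla H(w)\text{ is not deterministic}\}.$$

Fix $x$ such that the face $F=\{w:\nabla H(w)=x\}$ meets $E$. Let $\mathcal C$ be the convex cone of all $w$ for which $x$ is a maximizer, and let $\mathcal L$ be its linear span. Since $F+\mathcal C\subseteq F\subseteq\mathcal C$, the face has the same dimension as $\mathcal L$.

We claim that $E\cap F$ does not span $\mathcal L$. Suppose it does. By (8), the linear map $w\mapsto x(a)w$ sends $E\cap F$ into $\mathcal C$, and hence sends $\mathcal L$ into itself. Likewise, the equation in (8) is linear in $w$, so it holds on all of $\mathcal L$.

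Take a value $\xi$ of $x$ that is not a point mass, and let $B=\{\theta:x_\theta=\xi\}$. The indicator $1_B$ is a polynomial in the functions $x(a)$. So for $w\in E\cap F$ we have $1_Bw\in\mathcal L$. The equation in (8), applied to $1_Bw$, is (4). This contradicts regularity and proves the claim.

If $K$ is semialgebraic, so is $E$. Any ball centered at a point of $E\cap F$ meets $\mathcal C$ in a set that spans $\mathcal L$. If the ball lay in $E$, that set would lie in $E\cap F$. So $E$ has empty interior and is null.

For general $K$ we use the theorem of Caravenna and Daneri (2010). It states that when Lebesgue measure is disintegrated over the faces $\{\nabla H=x\}$ of a finite convex function, almost every conditional measure is equivalent to the Hausdorff measure on its face, of the dimension of that face. By the claim, $E$ has zero such measure in every face. Hence $E$ is null. *Q.E.D.*

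### A.5. Proof of Proposition 3.1

PROOF. Let $E^*$ be the set of $w$ for which learning is valuable and $\Phi(w,x)=0$ for some $x\in K$. When learning is valuable, no maximizer is deterministic, by Lemma 2.1(iii). So $E^*$ is null by Lemma 3.3. It is semialgebraic, so its closure is null too.

Suppose learning is valuable and the conclusion fails. Then $T_j\to0$ along a sequence as in Lemma 3.2(ii). Its limit $x$ has $\Phi(w,x)=0$, so $w\in E^*$.

Membership in $E^*$ is unaffected by positive scaling, and by adding a function of $\theta$ to the payoffs of all actions. With two actions $a,b$ and two states, it therefore depends only on the direction of the vector $\bigl(\eta(\theta)(u(a,\theta)-u(b,\theta))\bigr)_\theta$ in the plane. A null semialgebraic set of directions is finite. When learning is valuable both coordinates are nonzero, so distinct priors give distinct directions. *Q.E.D.*

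### A.6. Proof of Proposition 3.4

PROOF. Let $K_\delta$ now be the closed convex hull of the admissible rules. Define $\Phi_\delta$ from $K_\delta$, and put $\kappa_\delta(w)=\min_{x\in K_\delta}\Phi_\delta(w,x)\ge0$. The entries of $x^\delta$ have derivatives in $\delta$ bounded by $2/(1-\delta)$, uniformly over strategies. So $\kappa_\delta(w)$ is jointly continuous and $v$ is locally Lipschitz.

The proofs of (1) and (7) remain valid. If a time consistent optimal strategy exists for all $\delta$ near 1, they give

$$0\le\kappa_\delta(w)\le\delta(1-\delta)v'(\delta)$$

for almost all such $\delta$. Since $v$ is bounded, $w$ belongs for some integer $n$ to

$$E_n=\Bigl\{w:\ |w|\le n,\ \int_{1/2}^1\frac{\kappa_\delta(w)}{1-\delta}\,d\delta\le n\Bigr\}.$$

Fix $n$. By Tonelli's theorem and the divergence of $\int d\delta/(1-\delta)$, there are $\delta_j\to1$ with $\int_{E_n}\kappa_{\delta_j}(w)\,dw\to0$. Along a subsequence, $K_{\delta_j}$ converges to a compact convex set $K$ containing every $e_a$. Then $\kappa_{\delta_j}(w)\to\min_{x\in K}\Phi(w,x)$ uniformly on $E_n$, so this minimum is zero almost everywhere on $E_n$.

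By Lemma 3.3, almost every $w\in E_n$ has a unique maximizer on $K$, and it is deterministic. The optimal rules at $\delta_j$ converge to it. Taking the union over $n$ completes the proof. *Q.E.D.*

### A.7. Proof of Proposition 4.1

PROOF. Let $\tilde X$ denote the continuation rules after the entrenchment of $(m,a)$, and suppress $\theta$. At $m$,

$$(1+r)\tilde X(m)=(1-\delta)\bigl(\beta(\cdot|m)+re_a\bigr)+\delta\bigl(P\tilde X(m)+r\tilde X(m)\bigr).$$

The recursion at other states is unchanged. Thus $(I-\delta P)(\tilde X-X)$ equals $(1-\delta)r(e_a-\tilde X(m))$ at $m$, and zero elsewhere. Hence, for every $m'$,

$$\tilde X(m')=X(m')+rG^\delta(m',m)\bigl(e_a-\tilde X(m)\bigr).\tag{9}$$

Setting $m'=\emptyset$ and pairing with $w$ gives

$$\Pr(m)\bigl(W_{m,a}-u(a,p_m)\bigr)=D_{m,a}/r.$$

Multiply by $\beta(a|m)$ and sum. Since $\sum_{m,a}\Pr(m)\beta(a|m)u(a,p_m)=v(\delta)$, equation (1) yields (3).

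Now take $w$ regular and outside the exceptional set of Proposition 2.2. Suppose $\limsup J\le0$ along a sequence of optimal strategies with $\delta\to1$. Pass to a subsequence along which $\pi^\delta$ and $\beta$ converge. Each $D_{m,a}$ is nonnegative, so (3) gives $\beta(a|m)D_{m,a}\to0$.

Consider a pair with $\lim\Pr(m)\beta(a|m)>0$. Then $D_{m,a}\to0$, so both $X(\emptyset)$ and $\tilde X(\emptyset)$ tend to the unique maximizer. By Lemma 2.1(iii), $\lim\pi^\delta_\theta(m)>0$ for every $\theta$. Equation (9) at $m'=\emptyset$ therefore gives $\tilde X(m)\to e_a$. At $m'=m$ it then gives $X(m)\to e_a$. This holds for every such pair, so $Q\to0$, contradicting Proposition 2.2. *Q.E.D.*

### A.8. Proof of Proposition 4.2

PROOF. We begin with a construction that uses only withholding. Given a strategy and weights $\tau\in[1,\infty)^A$, let $Z(m)=\sum_a\beta(a|m)\tau_a$. The *reweighted strategy* plays $a$ at $m$ with probability $\beta(a|m)\tau_a/Z(m)$. It then records as before with probability $1/\tau_a$, and otherwise withholds. Regarding $Z$ as a diagonal matrix, its transition matrix is

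$$P^\tau_\theta=I+Z^{-1}(P_\theta-I).\tag{10}$$

If $\pi$ is invariant for $P_\theta$, then $\pi Z$ is invariant for $P^\tau_\theta$.

For a rule $x$, an action $a$ and $r\ge0$, let

$$x^{a,r}_\theta=\frac{x_\theta+rx_\theta(a)e_a}{1+rx_\theta(a)}.$$

Take any strategy and $\rho<1$. Modify it to erase with probability $1-\rho$ after each action, so that its unique stationary distribution is $\pi^\rho_\theta$. Then reweight with $\tau_a=1+r$ and all other weights 1. The resulting long run rule is $(x^\rho)^{a,r}$, which therefore lies in $K$. By continuity, $x^{a,r}\in K$ for every limit $x$ of the kind in Lemma 3.2(ii).

Clearing the denominator in the definition of $x^{a,r}$ and pairing with $w$ gives

$$\langle x(a)w,\,x^{a,r}-e_a\rangle=\frac1r\langle w,\,x-x^{a,r}\rangle.$$

Suppose such a limit $x$ is a maximizer and $x(a)\not\equiv0$. By Lemma 2.1(iii), $x^{a,r}\to e_a$ as $r\to\infty$. Learning is valuable, so the right side is positive for large $r$. Hence

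$$H(x(a)w)>\langle x(a)w,e_a\rangle.\tag{11}$$

(i) If the claim failed, Lemma 3.2 would give a limit $x$ with $\Phi(w,x)=0$. By (2), $x$ would be a maximizer and (11) would fail for every $a$. This is a contradiction.

(ii) Every limit $x$ of optimal rules $x^\delta$ is a maximizer. Since learning is valuable it uses both actions, so (11) holds for both. By sublinearity,

$$\sum_m\Pr(m)\beta(a|m)\bigl(v_\delta(p_m)-u(a,p_m)\bigr)\ge H_\delta(x^\delta(a)w)-\langle x^\delta(a)w,e_a\rangle.$$

The right side is therefore positive for all optimal strategies once $\delta$ is near 1.

(iii) Neither $v_\delta(p_m)$ nor $W_m$ exceeds the full information payoff under $p_m$. Averaging over $m$ and using (1) gives $\limsup T\le L$.

For the lower bound, let $x$ be a limit of optimal rules. For any rule $x'$, let $\ell_\theta(x')$ be its loss in state $\theta$ relative to the best action, so that $L=\sum_\theta\eta(\theta)\ell_\theta(x)$. Using $x^{a,r}$ to bound $H(x(a)w)$ from below gives

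$$\Phi(w,x)\ge L-\sum_\theta\eta(\theta)\sum_ax_\theta(a)\ell_\theta(x^{a,r}).$$

If $a$ is the best action at $\theta$, then

$$x_\theta(a)\ell_\theta(x^{a,r})=\frac{x_\theta(a)\ell_\theta(x)}{1+rx_\theta(a)}\le\frac{\ell_\theta(x)}{1+r}.$$

Every other action has $\ell_\theta(x^{a,r})\le(1+r)\ell_\theta(x)$, and these actions have total probability at most $L/d$ under $x_\theta$. Thus

$$\Phi(w,x)\ge L-L\Bigl(\frac1{1+r}+\frac{(1+r)L}{d}\Bigr).$$

If $0<L\le d$, take $1+r=\sqrt{d/L}$ and apply Lemma 3.2. Otherwise the lower bound is trivial.

For sharpness, take the second example of section 3 with an $n$ state automaton as the memory. Let $\Gamma=(q/(1-q))^{2(n-1)}$. We use two results of Hellman and Cover (1970). When the prior odds $p/(1-p)$ lie in $[1/\Gamma,\Gamma]$, the infimum of the long run error probability is

$$\mathcal E(p)=\frac{2\sqrt{\Gamma p(1-p)}-1}{\Gamma-1}.$$

Also, in an irreducible automaton the stationary likelihood ratios of any two memory states differ by a factor of at most $\Gamma$.

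Erasing turns discounted distributions into stationary ones. So the second result applies to $\pi^\delta$, while the first gives $v_\delta(p)\le1-\mathcal E(p)$ and $L=\mathcal E(\frac12)=1/(1+\sqrt\Gamma)$.

Under an optimal strategy, the error probability in each state of nature is at most $2L+o(1)$ as $\delta\to1$. So in each direction some memory state has likelihood ratio at least $(\sqrt\Gamma-1)/2-o(1)$. For large $n$ and $\delta$ near 1, all posterior odds therefore lie between $1/(3\sqrt\Gamma)$ and $3\sqrt\Gamma$. Then $p_m(1-p_m)\ge1/(12\sqrt\Gamma)$, and for large $n$,

$$\mathcal E(p_m)\ge\tfrac12\Gamma^{-3/4}\ge\tfrac12L^{3/2}.$$

For automata $v_\delta(p_m)\ge W_m$, so (1) gives $\limsup T\le L-\frac12L^{3/2}$. As $n$ grows, $L\to0$ while $d=\frac12$. *Q.E.D.*

### A.9. Proof of Proposition 4.3

PROOF. Fix a reachable recurrent class, and restrict all vectors, matrices and sums over $m$ to it. There $\pi_\theta=\pi^1_\theta$ is positive and invariant. Put

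$$U_m(a)=\Pr(m)u(a,p_m),\qquad U^*_m=\max_aU_m(a).$$

Let $Y_m(\tau)$ be $\Pr(m)$ times the value, under the belief $p_m$, of the reweighted strategy (10) run from $m$. Since $\pi_\theta Z$ is invariant for that strategy, its expected payoff under this measure is the same at every date. Therefore

$$\sum_mZ(m)Y_m(\tau)=\sum_{m,a}\beta(a|m)\tau_aU_m(a).\tag{12}$$

A constant action is an available deviation, so $Y_m(\mathbf 1)\ge U^*_m$. At $\tau=\mathbf 1$, equation (12) then forces $Y_m(\mathbf 1)=U^*_m$, and $U_m(a)=U^*_m$ whenever $\beta(a|m)>0$. The right side of (12) thus equals $\sum_mZ(m)U^*_m$ for every $\tau$. Time consistency also gives $Y_m(\tau)\le Y_m(\mathbf 1)$. Hence

$$Y_m(\tau)=U^*_m\quad\text{for all }m\text{ and all }\tau\in[1,\infty)^A.\tag{13}$$

Let $u^\tau_\theta(m)=\sum_a\beta(a|m)\tau_au(a,\theta)/Z(m)$. The value vector of the reweighted strategy in state $\theta$ is

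$$V^\tau_\theta=\Bigl(Z+\frac\delta{1-\delta}(I-P_\theta)\Bigr)^{-1}Zu^\tau_\theta.$$

The matrix is strictly diagonally dominant for all $\tau\in(0,\infty)^A$. This formula therefore extends $Y_m$ to a rational function on that set. A rational function that is constant on an open set is constant, so (13) holds for all positive $\tau$, including weights that no strategy implements.

Fix $\tau\in[1,\infty)^A$. Then

$$V^{\epsilon\tau}_\theta=\epsilon\Bigl(\epsilon I+\frac{\delta}{1-\delta}(I-P^\tau_\theta)\Bigr)^{-1}u^\tau_\theta.$$

As $\epsilon\to0$, each coordinate tends to the stationary mean of $u^\tau_\theta$ under the irreducible chain $P^\tau_\theta$, which is

$$\frac{\sum_{m,a}\pi_\theta(m)\beta(a|m)\tau_au(a,\theta)}{\sum_{m,a}\pi_\theta(m)\beta(a|m)\tau_a}.$$

If $b$ is played in the class, this mean tends to $u(b,\theta)$ as $\tau_b\to\infty$. So $U_m(b)=U^*_m=\Pr(m)W_m$. Time consistency gives $v_\delta(p_m)\le W_m$, and playing $b$ forever gives the reverse inequality. This proves the first claim.

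Suppose some action $b$ is played in every reachable recurrent class. Sum now over all memory states. Since $v_\delta$ is convex in the prior,

$$v(\delta)\le\sum_m\Pr(m)v_\delta(p_m)=u(b,\eta).$$

So if $v(\delta)>\max_bu(b,\eta)$, each action is absent from some reachable recurrent class. That class is entered with positive probability in every state of nature. *Q.E.D.*
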